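# On the Limits of Link-Free Partial Dimension Reduction in Partially Linear Multi-Index Models With Normal Predictors

Claude

*Autonomous unpublished manuscript*

With normal predictors, the index space of a multi-index model can be estimated at the root-$n$ rate without any smoothness of the link. We study how much of this property survives when secondary predictors enter the model linearly and may depend on the primary ones. Let the link have $d$ indices and Sobolev smoothness $s\ge0$, and let the regression of the secondary predictors on the primary ones have smoothness $\alpha\ge0$. For normal primary predictors in fixed dimension, under tail and nondegeneracy conditions, we find the minimax rates up to logarithmic factors. The exponent for the linear coefficient is $\min\{1/2,\,2(s+\alpha)/(2s+2\alpha+d)\}$. For the index space, $d$ is replaced by $d-2\{\min(\alpha,1/2)-s\}_+$, because a rough link discloses its own directions. When no smoothness is imposed on the link, a uniformly root-$n$ consistent estimator of the index space exists if and only if $\alpha>\max\{1/4,(d-1)/2\}$. The upper bounds come from a minimum distance estimator that is not intended for computation.

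KEY WORDS: Link-free estimation; Minimax lower bound; Partial central subspace; Partially linear model.

## 1. INTRODUCTION

Much of the appeal of sufficient dimension reduction is that the relevant directions can be found before the regression function is estimated. With normal predictors, sliced inverse regression (Li 1991) and the Fourier method (Zhu and Zeng 2006) do this at the root-$n$ rate, and the link may be arbitrarily rough. One would like the same guarantee when some predictors are kept out of the reduction.

Consider a response $Y$, primary predictors $\mathbf X\in\mathbb R^p$, and secondary predictors $\mathbf W\in\mathbb R^q$. The partial central subspace of Chiaromonte, Cook, and Li (2002) is the smallest subspace $\mathcal S$ such that $Y$ and $\mathbf X$ are independent given $(\Pi_{\mathcal S}\mathbf X,\mathbf W)$, where $\Pi_{\mathcal S}$ is the orthogonal projection. Feng, Wen, Yu, and Zhu (2013) proposed partial discretization-expectation estimation (PDEE) for continuous $\mathbf W$. Their main application is the partially linear multi-index model

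$$Y=\theta^T\mathbf W+g(\beta^T\mathbf X)+\epsilon,\qquad \mathcal S=\mathrm{Span}(\beta),\quad \dim\mathcal S=d. \tag{1.1}$$

They aim to estimate $\mathcal S$ first, at the root-$n$ rate, with no estimate of $g$ and no model for the dependence of $\mathbf W$ on $\mathbf X$. The coefficient $\theta$ is estimated afterwards. Li, Tan, Wen, and Yu (2019) later reported that the available methods for continuous $\mathbf W$ tend to do badly when $\mathbf X$ and $\mathbf W$ are related. This raises the question of what any method can achieve.

Two lines of work are close to this question. The first obtains root-$n$ estimators in (1.1) for a single index and a smooth link (Carroll et al. 1997; Xia and Härdle 2006; Wang et al. 2010). It does not determine how much smoothness is necessary. The second concerns $\theta$ and similar functionals when there is no index to estimate. For two nuisance functions of $d$ variables with smoothness $s$ and $\alpha$, the benchmark rate is $\rho_n(d)$, where

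$$\rho_n(k)=\max\left\{n^{-1/2},\ n^{-2(s+\alpha)/(2s+2\alpha+k)}\right\}. \tag{1.2}$$

See Robins et al. (2008, 2009) and Kennedy et al. (2024); the elbow goes back to Bickel and Ritov (1988). Recent work treats black-box nuisance estimators (Gu 2026; Hu and Simchi-Levi 2026) and, for variance estimation, rough design densities (Aronow and Lopatto 2026). We know of no minimax rate for $\mathcal S$ in (1.1) in terms of the two smoothness levels.

In this article, $\mathbf X$ is normal, the link has smoothness $s$, and $E(\mathbf W\mid\mathbf X)$ has smoothness $\alpha$. Under the conditions of Section 2.1, we prove that the minimax rate for $\mathcal S$ is, up to logarithmic factors,

$$\rho_n(d_*),\qquad d_*=d-2(b-s)_+,\qquad b=\min(\alpha,1/2). \tag{1.3}$$

The rate for $\theta$ is $\rho_n(d)$ in the same sense. Thus one dependent secondary predictor can destroy the root-$n$ rate, and when $s=\alpha=0$ it destroys uniform consistency. On the other hand, the benchmark $\rho_n(d)$ can be beaten for the subspace when $s<b$. For unrestricted links we find the exact condition for root-$n$ estimation, including the boundary case, where a factor of at least $(\log n)^{1/4}$ must be lost.

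Section 2 defines the model class and gives the lower bounds. Section 3 constructs an estimator with matching exponents. Section 4 draws the consequences for link-free estimation, and Section 5 lists what remains open. Proofs are collected in the Appendix.

## 2. LOWER BOUNDS FOR THE PARTIAL CENTRAL SUBSPACE

### 2.1 The Model Class

The dimensions $1\le d<p$ and $q\ge1$ are fixed and known. We observe $n$ independent copies of $(\mathbf X,\mathbf W,Y)$ from (1.1), with $E(\epsilon\mid\mathbf X,\mathbf W)=0$. The vector $\mathbf X$ is normal with unknown mean $\mu$, unknown covariance $\Sigma$, and density $\varphi$. Write $f(x)=g(\beta^Tx)$ and $m(x)=E(\mathbf W\mid\mathbf X=x)$. For a function $a$ and vectors $\xi,u\in\mathbb R^p$, put

$$\tilde a(\xi)=E\{a(\mathbf X)e^{i\xi^T\mathbf X}\},\qquad \|a\|_{(s)}^2=\int(1+|\xi|^2)^s|\tilde a(\xi)|^2d\xi,$$

$$\tilde a_u(\xi)=E\left[\{u^T\Sigma^{-1}(\mathbf X-\mu)-iu^T\xi\}\,a(\mathbf X)e^{i\xi^T\mathbf X}\right].$$

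Here $\|a\|_{(s)}$ is the Sobolev norm of $a\varphi$. The transform $\tilde a_u$, which underlies the method of Zhu and Zeng (2006), equals $-\int a\,\partial_u(\varphi e^{i\xi^Tx})dx$. Integration along lines parallel to $u$ shows that $\tilde f_u=0$ for $u\perp\mathcal S$, however rough $f$ may be. By linearity,

$$\tilde f_u=\tilde f_{\Pi_{\mathcal S}u}. \tag{2.1}$$

For $s,\alpha\ge0$ and $K>1$, let $\mathcal P$ be the class of laws that satisfy the following conditions.

(a) $|\mu|\le K$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, $E\exp\{(|Y|+|\mathbf W|)/K\}\le K$, and $E\{\mathrm{var}(\mathbf W\mid\mathbf X)\}\succeq I_q/K$.

(b) $\|f\|_{(s)}\le K$ and $\|m\|_{(\alpha)}\le K$.

(c) $\int_{|\xi|\le1}|\tilde f_v(\xi)|^2d\xi\ge1/K$ for every unit vector $v\in\mathcal S$.

When $s=0$, condition (b) asks only for square integrability of the link, and we call this the *link-free* case. Condition (c) quantifies the requirement that all $d$ indices are needed. Indeed, $\tilde f_v$ is entire and is the Fourier transform of the distribution $\varphi\,\partial_vf$, so it vanishes on the unit ball only if $f$ is constant along $v$.

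Both parameters are identified, since $\theta=[E\,\mathrm{var}(\mathbf W\mid\mathbf X)]^{-1}E\,\mathrm{cov}(\mathbf W,Y\mid\mathbf X)$ and $\mathcal S^\perp=\{u:\tilde f_u\equiv0\}$. If $\epsilon$ is independent of $(\mathbf X,\mathbf W)$ and the latter has a positive density, then $\mathcal S$ is the partial central subspace. This holds in the subclass $\mathcal P_0\subset\mathcal P$ in which $\mathbf X$, $\mathbf W-m(\mathbf X)$, and $\epsilon$ are independent, the first two being standard normal and the last normal.

### 2.2 Theoretical Development

Subspaces are compared in the operator norm, and the infima below are over all estimators.

**Theorem 1.** There are constants $K_0$ and $c>0$, depending only on $(p,q,d,s,\alpha)$, such that the following hold for $K\ge K_0$ and all large $n$.

(i) $\inf_{\hat{\mathcal S}}\sup_{P\in\mathcal P_0}P\{\|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S}\|\ge c\rho_n(d_*)\}\ge1/4$.

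(ii) If $s<b$ and $\alpha+b=d/2$, then (i) holds with $\rho_n(d_*)=n^{-1/2}$ replaced by $n^{-1/2}(\log n)^{1/4}$.

(iii) $\inf_{\hat\theta}\sup_{P\in\mathcal P_0}P\{|\hat\theta-\theta|\ge c\rho_n(d)\}\ge1/4$, even if $\mathcal S$ is known.

Part (iii) is the bound of Robins et al. (2009) and Kennedy et al. (2024), adapted to our class for comparison. Parts (i) and (ii) are the new statements.

An informal account explains the origin of $d_*$. Give the link an oscillation of amplitude $\delta$, with frequency $L$ along one index $v$ and frequency $H\ge L$ along the others. A matching oscillation of amplitude $H^{-\alpha}$ in $m$ imitates a change $\rho=\delta H^{-\alpha}$ in $\theta$. If $m$ also has a linear part, this change tilts $v$ by an angle of order $\rho$.

Only close pairs of observations can expose the imitation, and there are about $n^2/(H^{d-1}L)$ of them. However, the tilt also moves the oscillation, which alters the covariance of two close responses by $\delta^2\min(1,\rho L)$. To stay hidden, the oscillation must be small or must vary slowly along $v$. No such constraint arises for $\theta$.

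## 3. MINIMUM DISTANCE ESTIMATION

We now match the exponents of Theorem 1 over the larger class $\mathcal P$. The estimator uses density-weighted U-statistics (Powell, Stock, and Stoker 1989) with elongated kernels (Hristache, Juditsky, and Spokoiny 2001). We combine them by minimum distance (Yatracos 1985) and bound a modulus of continuity, in the spirit of Donoho and Liu (1991).

Let $\ell=\log n$. Fix a smooth function $\chi$ on $\mathbb R^p$ that is a nonincreasing function of $|\xi|$, equals 1 for $|\xi|\le2$, and equals 0 for $|\xi|\ge3$. Let $\mathcal T$ be the family

$$t(\xi)=\varpi(\Lambda_1\xi)\,\chi(\Lambda_1\xi)\chi(\Lambda_2\xi)\chi(\Lambda_3\xi),\qquad V(t)=1/\det\Lambda_1.$$

It is indexed by a monomial $\varpi$ of degree at most two and by symmetric matrices $\Lambda_k$ with eigenvalues in $[n^{-2},3]$. Either or both of the last two factors may be omitted.

Put $Z=(1,\mathbf X^T)^T\otimes(Y,\mathbf W^T)^T$ and $k_t(x)=\int t(\xi)e^{i\xi^Tx}d\xi$. The statistic

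$$U_n(t)=\frac1{n(n-1)}\sum_{j\ne j'}Z_jZ_{j'}^Tk_t(\mathbf X_j-\mathbf X_{j'})$$

has mean $U_P(t)=\int t\,\Psi\Psi^*d\xi$, where $\Psi(\xi)=E(Ze^{i\xi^T\mathbf X})$. Let $N_P=(\mu,\Sigma,E\{ZZ^T\varphi(\mathbf X)\})$, and let $N_n$ be its sample version, computed with the fitted normal density. Define

$$D(P,P')=\sqrt n\,|N_P-N_{P'}|+\sup_{t\in\mathcal T:\,V(t)\le n^2}\frac{|U_P(t)-U_{P'}(t)|}{\sigma\{V(t)\}},\qquad \sigma(V)=\frac1{\sqrt n}+\frac{\ell^8\sqrt V}{n}.$$

Let $D_n(P')$ be the same expression with $(N_n,U_n)$ in place of $(N_P,U_P)$. The estimator has two steps.

*Step 1.* Choose $\hat P\in\mathcal P$ with $D_n(\hat P)\le\inf_{\mathcal P}D_n+1$.

*Step 2.* Report the coefficient $\hat\theta$ and the index space $\hat{\mathcal S}$ of $\hat P$.

The functions $U_P$ are continuous on a compact index set. Hence $\mathcal P$ has a countable $D$-dense subset, from which $\hat P$ can be chosen measurably.

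**Proposition 1.** $D_n(P)=O_P(1)$ uniformly over $P\in\mathcal P$.

The next result is deterministic and is the core of the upper bound. Its proof shows that if two different index spaces both fit the data, then each link varies slowly in the direction of greatest disagreement. Fewer frequencies are then needed to remove the confounding.

**Proposition 2.** If $P,P'\in\mathcal P$ and $D(P,P')\le A$, then for large $n$,

$$\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|\le C_A\,\ell^C\rho_n(d_*),\qquad |\theta-\theta'|\le C_A\,\ell^C\rho_n(d).$$

Here $C$ depends only on $p$, and $C_A$ depends only on $A$ and the class. The factor $\ell^C$ can be dropped from the first bound if $2(s+\alpha)>d_*$, and from the second if $2(s+\alpha)>d$.

Since $D(\hat P,P)\le2D_n(P)+1$, the two propositions give the following theorem.

**Theorem 2.** Uniformly over $P\in\mathcal P$,

$$\|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S}\|=O_P\{\rho_n(d_*)\log^Cn\},\qquad|\hat\theta-\theta|=O_P\{\rho_n(d)\log^Cn\}.$$

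The first error is uniformly $O_P(n^{-1/2})$ if $\alpha+\max(s,b)>d/2$, and the second is if $\alpha+s>d/2$.

## 4. LINK-FREE ESTIMATION

For $s=0$, the condition $\alpha+b>d/2$ is equivalent to $\alpha>\max\{1/4,(d-1)/2\}$. Theorem 1(ii) covers the case of equality, so the root-$n$ question is settled for every $\alpha$.

**Corollary 1.** Let $s=0$ and $K\ge K_0$. Up to logarithmic factors, the minimax rate for $\mathcal S$ over $\mathcal P$ is

$$\max\left\{n^{-1/2},\ n^{-2\alpha/d},\ n^{-2\alpha/(2\alpha+d-1)}\right\},$$

where the last term is omitted if $\alpha\le1/2$. An estimator of $\mathcal S$ that is root-$n$ consistent uniformly over $\mathcal P$ exists if and only if $\alpha>\max\{1/4,(d-1)/2\}$.

Table 1. Link-free minimax exponents for $\mathcal S$, with those for $\theta$ in parentheses. A star marks a boundary case in which the root-$n$ rate is unattainable.

| $d$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ |
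|---|---|---|---|---|
| 1 | 1/2\* (1/3) | 1/2 (1/2) | 1/2 (1/2) | 1/2 (1/2) |
| 2 | 1/4 (1/5) | 1/2\* (1/3) | 1/2 (1/2) | 1/2 (1/2) |
| 3 | 1/6 (1/7) | 1/3 (1/4) | 1/2\* (2/5) | 1/2 (1/2) |
| 5 | 1/10 (1/11) | 1/5 (1/6) | 1/3 (2/7) | 1/2\* (4/9) |

These results bear on the program of Feng et al. (2013) in three ways.

First, a uniform guarantee cannot leave both the link and $E(\mathbf W\mid\mathbf X)$ unrestricted, since for $s=\alpha=0$ no estimator is uniformly consistent. Even for $s=2$, leaving $E(\mathbf W\mid\mathbf X)$ unrestricted rules out the root-$n$ rate once $d\ge5$. The loss comes entirely from the unknown $\theta$. If $\theta$ is known and Step 1 is restricted accordingly, inequality (A.6) gives the root-$n$ rate for all $s$ and $\alpha$.

Second, their choice to estimate the subspace first is supported by the rates. For $s=0$ and $\max\{1/4,(d-1)/2\}<\alpha<d/2$, the subspace is root-$n$ estimable and $\theta$ is not. It also follows that a uniform version of their Proposition 3, which passes from a root-$n$ estimator of $\beta$ to one of $\theta$, cannot dispense with its smoothness conditions.

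Third, PDEE does not escape Theorem 1. Its theory concerns a fixed law, and the inclusion in its Proposition 1 needs a restriction on the dependence between $\mathbf X$ and $\mathbf W$. For instance, let $W=X_2+\eta$ and $Y=W+X_1+\epsilon$, with $\mathbf X,\eta,\epsilon$ independent and standard normal. Given $X_1$ and the event $W\le w$, the covariance of $Y$ and $X_2$ is $\mathrm{var}(W\mid W\le w)/2>0$. Dichotomization has therefore introduced a direction outside $\mathcal S$.

## 5. FURTHER DISCUSSION

We have not determined the exact logarithmic factors below the root-$n$ thresholds or on them. Theorem 1(ii) shows that they cannot always be removed. Our estimator requires $(d,s,\alpha,K)$ and searches an infinite-dimensional class, so a practical and adaptive version remains to be found.

Normality of $\mathbf X$ costs nothing in the lower bounds, which extend to every class containing $\mathcal P_0$. The upper bounds do use it, and the work of Aronow and Lopatto (2026) suggests that an unknown rough design density could change the exponents.

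## APPENDIX

We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or on the laws considered.

### Proof of Theorem 1

We use the method of two fuzzy hypotheses (Tsybakov 2009, sec. 2.7.4), with Gaussian random fields as priors.

**Lemma A.1.** There are $c_0\in(0,1)$ and $K_0$, depending only on $(p,q,d,s,\alpha)$, with the following property. Let $\iota\in\{0,1\}$. For $j=1,\dots,J$, let $\gamma_j,\delta_j>0$ and $1\le L_j\le H_j$, where $H_{j+1}=2H_j$, and where $L_j=H_j$ if $d=1$ and $J>1$. Put $V_j=H_j^{d-1}L_j$ and $\rho=\sum_j\gamma_j\delta_j$. Suppose that

$$\sum_j\gamma_j^2H_j^{2\alpha}\le1,\qquad\sum_j(\delta_j+\rho\gamma_j)^2H_j^{2s}\le c_0, \tag{A.1}$$

$$n^2\sum_jV_j^{-1}\left\{\gamma_j^2\delta_j^2+\iota\,\delta_j^4\min(1,\rho^2L_j^2)\right\}\le c_0. \tag{A.2}$$

Then for $K\ge K_0$, every estimator has error at least $\rho/3$ with probability at least $1/4$ under some law in $\mathcal P_0$. The error refers to $\mathcal S$ if $\iota=1$, and to $\theta$, with $\mathcal S$ known, if $\iota=0$.

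*Proof.* By (A.1) and the Cauchy–Schwarz inequality, $\rho\le1$. We take $q=1$, since further coordinates of $\mathbf W$ can be independent standard normal variables with coefficient zero.

*The priors.* Let $e_1,\dots,e_p$ be the standard basis and $v_\tau=e_d\cos\tau-e_{d+1}\sin\tau$. Put $\tau_0=0$, $\tau_1=\arctan(\iota\rho)$, and $\mathcal S_h=\mathrm{Span}(e_1,\dots,e_{d-1},v_{\tau_h})$ for $h=0,1$. Define

$$\kappa_{j,\tau}(z)=\exp\Big\{-H_j^2\sum_{k<d}z_k^2-L_j^2(v_\tau^Tz)^2\Big\},\qquad f_*(x)=x_d+\sum_{k<d}\cos x_k.$$

Let $G_{j,h}$ be independent centered stationary Gaussian fields with covariance functions $\kappa_{j,\tau_h}$. Each is a smooth function of $\Pi_{\mathcal S_h}x$. Under both hypotheses, let

$$W=\iota X_{d+1}+\sum_j\gamma_jG_{j,1}(\mathbf X)+\eta,$$

where $\mathbf X$ and $\eta$ are standard normal, $\epsilon$ is centered normal, and the three are independent. The remaining parameters are

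$$\begin{aligned}
h=0:&\quad\theta=0,\quad f=f_*+\textstyle\sum_j\delta_jG_{j,0},\quad\mathrm{var}(\epsilon)=1+\rho^2;\\
h=1:&\quad\theta=\rho,\quad f=f_*-\iota\rho x_{d+1}-\textstyle\sum_j(\delta_j+\rho\gamma_j)G_{j,1},\quad\mathrm{var}(\epsilon)=1.
\end{aligned}$$

Under hypothesis $h$, $f$ is a function of $\Pi_{\mathcal S_h}x$. The two coefficients differ by $\rho$. If $\iota=1$, the two subspaces are at distance $\sin\tau_1\ge\rho/\sqrt2$.

*Membership in $\mathcal P_0$.* We have $E|\tilde G_{j,h}(\xi)|^2=Ee^{-|\xi+\omega|^2}$, where $\omega$ follows the spectral law of the field. That law is centered normal with covariance at most $2H_j^2I_p$. Thus $E\|G_{j,h}\|_{(a)}^2\lesssim H_j^{2a}$ for $a\in\{s,\alpha\}$, and (A.1) bounds the prior means of $\|f\|_{(s)}^2$ and $\|m\|_{(\alpha)}^2$.

After averaging over the fields, $(Y,W)$ given $\mathbf X$ is normal with bounded covariance and mean $O(1+|\mathbf X|)$. The prior mean of $Ee^{|Y|+|W|}$ is therefore bounded as well.

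The nonrandom part of $f$ varies along every direction of $\mathcal S_h$. By compactness, it satisfies (c) with a constant that is uniform in $\rho\in[0,1]$. The random part, say $a$, changes the square root of the integral in (c) by at most a constant times $\{Ea^2(\mathbf X)\}^{1/2}$, and $Ea^2(\mathbf X)$ has prior mean at most $c_0$. By Markov's inequality, both priors give $\mathcal P_0$ mass at least $0.9$ if $c_0$ is small and $K_0$ is large.

*The two mixtures.* Under $h=1$,

$$Y=f_*(\mathbf X)-\sum_j\delta_jG_{j,1}(\mathbf X)+\rho\eta+\epsilon.$$

Condition on $\mathbf X_1,\dots,\mathbf X_n$ and average over the fields. The remaining $2n$ variables are jointly normal, with the same mean under both hypotheses and with covariance matrices $\Omega_0,\Omega_1\succeq I/3$. Their symmetrized Kullback–Leibler divergence is

$$\tfrac12\mathrm{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le\tfrac92\|\Omega_1-\Omega_0\|_F^2.$$

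The $2\times2$ blocks belonging to a single observation agree, because $\rho=\sum_j\gamma_j\delta_j$. For two observations whose predictors differ by $z$, the $(W,W)$ entries agree. The $(Y,W)$ and $(Y,Y)$ entries differ, respectively, by

$$-\sum_j\gamma_j\delta_j\kappa_{j,\tau_1}(z)\qquad\text{and}\qquad\sum_j\delta_j^2\{\kappa_{j,\tau_1}(z)-\kappa_{j,\tau_0}(z)\}.$$

Here $z\sim N(0,2I_p)$. Gaussian integration gives

$$E\sqrt{\kappa_{j,\tau}\kappa_{k,\tau}}\le\max(H_j,H_k)^{1-d}\max(L_j,L_k)^{-1}\le2^{-|j-k|/2}(V_jV_k)^{-1/2}.$$

Consequently, for $a_j\ge0$,

$$E\Big(\sum_ja_j\sqrt{\kappa_{j,\tau}}\Big)^2\lesssim\sum_ja_j^2/V_j. \tag{A.3}$$

Since $\kappa\le\sqrt\kappa$, this bounds the $(Y,W)$ entries. It also bounds the terms with $\rho L_j>1$ in the $(Y,Y)$ entry, which vanishes altogether if $\iota=0$. For the other terms, use

$$|\partial_\tau\kappa_{j,\tau}(z)|\le2L_j|\dot v_\tau^Tz|\sqrt{\kappa_{j,\tau}(z)},\qquad \dot v_\tau=dv_\tau/d\tau.$$

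The variable $\dot v_\tau^Tz$ is independent of all the $\kappa_{j,\tau}(z)$. Apply (A.3) and Minkowski's inequality on $[0,\tau_1]$, noting that $\tau_1\le\iota\rho$.

It follows that $E\|\Omega_1-\Omega_0\|_F^2$ is at most a constant times the left side of (A.2). For small $c_0$, Pinsker's inequality bounds the total variation distance of the two mixtures by $0.3$. Any estimator then errs by at least half the separation with probability at least $0.35$ under one mixture. Discarding the prior mass outside $\mathcal P_0$ leaves $0.25$. □

We now choose the parameters. Below, $c\in(0,1)$ is a small constant.

*The term $n^{-1/2}$.* Take $\mathbf X,\mathbf W,\epsilon$ independent standard normal, $\theta=0$, and $f=f_*$. Change either the first coordinate of $\theta$ by $cn^{-1/2}$, or $f$ by $cn^{-1/2}x_{d+1}$. The divergence between the two samples is $c^2/2$, and the usual two-point bound applies.

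*Parts (i) and (iii).* Take $J=1$, $\gamma=H^{-\alpha}$, and $\delta=cH^{-s}$. Then $\rho=cH^{-s-\alpha}$, and (A.1) holds because $\rho\gamma\le\delta$. For (iii), take $\iota=0$, $L=H$, and $H^{2s+2\alpha+d}=n^2$. The left side of (A.2) is then $c^2$.

For (i), take $\iota=1$ and $H^{2s+2\alpha+d_*}=n^2$. In each of the following cases, the left side of (A.2) is at most $2c^2$.

- If $s\ge b$, take $L=H$. Either $s\ge\alpha$, so that $\delta^2\le\rho$, or $s\ge1/2$, so that $\delta^2L\le1$.
- If $s<b=\alpha$, take $L=H$. Then $n^2=H^{d+4s}$, and both terms in braces are at most $c^2H^{-4s}$.
- If $s<b=1/2$, take $L=H^{2s}$. Then $V_1=H^{d_*}$ and $\delta^2L\le1$.

*Part (ii).* Take $\iota=1$, $J=\lfloor c'\log n\rfloor$ with $c'$ small, and $\gamma_j=J^{-1/2}H_j^{-\alpha}$. Since $s<\alpha$, we have $\sum_j\rho^2\gamma_j^2H_j^{2s}\le\rho^2$. There are two cases.

If $d\ge2$, then $\alpha=(d-1)/2$ and $s<1/2$. Put

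$$V=nJ^{-1/2},\qquad H_j=2^jV^{1/d},\qquad L_j=V/H_j^{d-1},\qquad\delta_j=c(JL_j)^{-1/2}.$$

For small $c'$ we have $H_j^{2s}\le L_j\le H_j$ for all $j\le J$, so $\sum_j\delta_j^2H_j^{2s}\le c^2$. Also $\rho=cV^{-1/2}$, and the left side of (A.2) is at most $2c^2n^2/(JV^2)=2c^2$.

If $d=1$, then $\alpha=1/4$ and $s<1/4$. Put $L_j=H_j=2^jn$ and $\delta_j=cn^{-1/2}(H_j/J)^{1/4}$. For small $c'$ we have $\sum_j\delta_j^2H_j^{2s}\lesssim c^2H_J^{1/2+2s}/n\le c^2$. The left side of (A.2) is at most $c^2+c^4$.

In both cases $\rho=cn^{-1/2}J^{1/4}$, and the lemma applies. □

### Proof of Proposition 1

The sample mean and covariance are uniformly root-$n$ consistent, and so is the fitted normal density in the supremum norm. All moments of $Z$ are bounded by (a). Hence $|N_n-N_P|=O_P(n^{-1/2})$.

*Reductions.* By (a), $P(|Z|>\ell^3)$ decays faster than any power of $n$. Replace $Z$ by $ZI(|Z|\le\ell^3)$. This leaves $U_n$ unchanged with probability tending to one and, by Plancherel's identity, changes $U_P$ by $o(1/n)$.

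The map from the matrices $\Lambda_k$ to $t\in L^1$ is Lipschitz with a constant polynomial in $n$, and $\|k_t-k_{t'}\|_\infty\le\|t-t'\|_1$. We may therefore restrict $t$ to a net $\mathcal T_n$ of polynomial size. A change of variables and Young's inequality give

$$\|k_t\|_1\lesssim1,\qquad\|k_t\|_2^2+\|k_t\|_\infty\lesssim V(t).$$

Fix two coordinates $Z^{(1)},Z^{(2)}$ of $Z$. Symmetrize the corresponding entry of $U_n(t)$ and apply Hoeffding's decomposition.

*The degenerate part.* Let $w$ be a bounded canonical symmetric kernel and let $x\ge1$. The inequality of Giné, Latała, and Zinn (2000) implies that, outside an event of probability $O(e^{-x})$, the sum of $w$ over all pairs of distinct observations is at most a universal constant times

$$xn\|w\|_{L^2(P\times P)}+x^{3/2}n^{1/2}\sup_y\|w(y,\cdot)\|_{L^2(P)}+x^2\|w\|_\infty$$

in absolute value. In our case, the first two norms are $O\{\ell^6V(t)^{1/2}\}$ and the last is $O\{\ell^6V(t)\}$. Take $x$ to be a large multiple of $\ell$ and use a union bound. Since $V(t)\le n^2$, the degenerate part is $O_P\{\ell^8V(t)^{1/2}/n\}$, simultaneously over $\mathcal T_n$.

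*The linear part.* Each $k_t$ is even or odd. Up to signs and an exchange of the two coordinates, the linear terms are therefore centered sample means of

$$h_t=Z^{(1)}(k_t*\psi)(\mathbf X),\qquad\psi(x)=\varphi(x)E(Z^{(2)}\mid\mathbf X=x).$$

We have $|h_t|\lesssim\ell^6$ and $\|\psi\|_2+\|\psi\|_4\lesssim1$. Hölder's inequality, interpolation between $L^2$ and $L^4$, and Plancherel's identity give

$$\|h_t-h_{t'}\|_{L^2(P)}\lesssim\|(k_t-k_{t'})*\psi\|_3\lesssim\|t-t'\|_{L^2(\nu)}^{1/3},$$

where $d\nu=|E(Z^{(2)}e^{i\xi^T\mathbf X})|^2d\xi$ has bounded mass. Likewise $\|h_t\|_{L^2(P)}\lesssim1$.

Truncating $\varpi$ at $\pm9$ does not change $t$. Each factor of $t$ is then a fixed bounded monotone function of a polynomial of degree at most two in $\xi$. Such functions form VC-subgraph classes. The covering numbers of $\mathcal T$ in $L^2(\nu)$ are thus polynomial in the inverse radius, uniformly over measures of bounded mass (van der Vaart and Wellner 1996, lemmas 2.6.15 and 2.6.18, theorem 2.6.7). Hence $\{h_t:t\in\mathcal T_n\}$ has $2^{-k}$-nets in $L^2(P)$ with $e^{O(k+1)}$ elements.

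For $M$ functions bounded by $B$ and with $L^2(P)$ norms at most $\varepsilon$, the expected maximum of the absolute empirical process is $O\{\varepsilon\sqrt{\log(1+M)}+B\log(1+M)/\sqrt n\}$ (van der Vaart 1998, lemma 19.33). Apply this to the increments between successive nets for $k\le\ell$, and then to the increments from the last net to $\mathcal T_n$. The total is at most a constant times

$$\sum_k2^{-k}\sqrt{k+1}+\ell^8/\sqrt n=O(1).$$

The linear part is therefore uniformly $O_P(n^{-1/2})$. □

### Proof of Proposition 2

Primes refer to $P'$, and constants may now depend on $A$. Write $\Pi=\Pi_{\mathcal S}$, $\Delta=|\theta-\theta'|$, and $r=\|\Pi-\Pi'\|$.

By (a) and the formula for $\theta$ in Section 2.1, $|\theta|$ is bounded. So is each moment of $f(\mathbf X)$ and $m(\mathbf X)$. Plancherel's identity reads

$$\int\tilde a_1\overline{\tilde a_2}\,d\xi=(2\pi)^pE\{(a_1a_2\varphi)(\mathbf X)\},$$

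so $\|\tilde a\|_2^2\lesssim Ea^2(\mathbf X)$. In particular $|U_P(t)|\lesssim1$. Since $\sigma(V)\ge1$ for $V>n^2$,

$$|U_P(t)-U_{P'}(t)|\lesssim\sigma\{V(t)\}\qquad\text{for all }t\in\mathcal T. \tag{A.4}$$

Because $\mathcal S$ and $\mathcal S'$ have the same dimension, there are unit vectors $u\perp\mathcal S'$ and $v\in\mathcal S$ with $\Pi u=rv$. For $1\le H\le n^2$ and $L\ge1$, put

$$\chi_{H,L}(\xi)=\chi(\Lambda\xi),\qquad\Lambda^2=H^{-2}I+L^{-2}vv^T+\ell^{-2}(I-\Pi).$$

This function equals 1 when $|\xi|\le H$, $|v^T\xi|\le L$, and $|\xi-\Pi\xi|\le\ell$. Moreover,

$$1/\det\Lambda\le\ell^pH^{d-1}L,\qquad|\Lambda^{-1}u|\le rL+\ell,\qquad|\Lambda^{-1}v|\le L.$$

Write $\sigma_*(V)=\sigma(\ell^pV)$. Define $u',v',\chi'_{H,L}$ by exchanging $P$ and $P'$. Steps 1 and 2 also hold after this exchange.

*Step 1: Comparing directional derivatives.* Let $F=E_P(Y-\theta'^T\mathbf W\mid\mathbf X)=f+(\theta-\theta')^Tm$, and put

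$$Q_P=\int\chi_{H,L}\tilde F_u\overline{\tilde F_v}\,d\xi.$$

Define $Q_{P'}$ with the same $\theta',u,v,\Lambda$, but with expectations and $(\mu,\Sigma)$ taken under $P'$. Under $P'$, the regression of $Y-\theta'^T\mathbf W$ on $\mathbf X$ is $f'$. Since $u\perp\mathcal S'$, (2.1) gives $Q_{P'}=0$.

We can write $\tilde F_u=\{c_u-i(u^T\xi)c_\circ\}^T\Psi$ with bounded vectors $c_u$ and $c_\circ$, and similarly for $v$. The vector $c_\circ$ is the same for both laws, and $c_u$ is a Lipschitz function of $(\mu,\Sigma)$. Since $u^T\xi=(\Lambda^{-1}u)^T\Lambda\xi$, the quantity $Q_P$ is a linear combination of boundedly many entries of matrices $U_P(t)$, with coefficients $O\{(rL+\ell)L\}$. By (A.4) and $|N_P-N_{P'}|\lesssim n^{-1/2}$,

$$|Q_P|=|Q_P-Q_{P'}|\lesssim(rL+\ell)L\,\sigma_*(H^{d-1}L).$$

If $a$ is $f$ or a coordinate of $m$, the $L^2$ norms of $\tilde a_u$ and $\tilde a_v$ on the support of $\chi_{H,L}$ are $O(rL+\ell)$ and $O(L)$. Replacing $F$ by $f$ thus changes $Q_P$ by $O\{(rL+\ell)L\Delta\}$. By (2.1), $\tilde f_u=r\tilde f_v$. Hence

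$$r\int\chi_{H,L}|\tilde f_v|^2d\xi\lesssim(rL+\ell)L\{\Delta+\sigma_*(H^{d-1}L)\}. \tag{A.5}$$

The same argument with $\Lambda=I$, together with (c), gives

$$r\lesssim\Delta+n^{-1/2}. \tag{A.6}$$

*Step 2: Locating the spectrum of the link.* Decompose $\xi=\xi_1+\xi_2$ with $\xi_1\in\mathcal S$ and $\xi_2\in(\Sigma\mathcal S)^\perp$. Then $\xi_2^T\mathbf X$ is independent of $\Pi\mathbf X$, so $|\tilde f(\xi)|^2=|\tilde f(\xi_1)|^2\exp(-\xi_2^T\Sigma\xi_2)$. Since $|\xi_2|\ge|\xi-\Pi\xi|$, a Gaussian tail bound yields

$$\int_{|\xi-\Pi\xi|>\ell}|\tilde f|^2d\xi\lesssim1/n. \tag{A.7}$$

Let $\mathcal E(H,L)$ be the integral of $|\tilde f|^2$ over the set

$$\{|\xi|\le H,\ |v^T\xi|>L,\ |\xi-\Pi\xi|\le\ell\}.$$

It is zero if $L\ge H$. Suppose that $r\ge C_1\sigma_*(H^{d-1}L)$, with $C_1\ge1$ so large that (A.6) forces $r\lesssim\Delta$. By definition, $\|\tilde f_v+i(v^T\xi)\tilde f\|_2\lesssim1$. Apply (A.5) with $2\lambda$ in place of $L$. The part of $\mathcal E(H,L)$ where $\lambda<|v^T\xi|\le2\lambda$ is then at most a constant times

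$$\lambda^{-2}+\{1+\ell/(r\lambda)\}\{\Delta+\sigma_*(H^{d-1}\lambda)\}.$$

Sum over the $O(\ell)$ values $\lambda=L,2L,4L,\dots$ below $H$. Using $n^{-1/2}\le\sigma_*(H^{d-1}L)\le r\lesssim\Delta$, we obtain

$$\mathcal E(H,L)\lesssim\ell^C\left\{\Delta+\frac{H^{d/2}}n+\frac\Delta{rL}\right\}. \tag{A.8}$$

*Step 3: An estimating equation adapted to both laws.* Choose $1\le\bar H\le n^2$, $V\ge\bar H^{d-1}$, and an integer $1\le J\le\ell$. Put

$$R=\bar H^{1/J},\qquad H_j=R^j,\qquad L_j=V/H_j^{d-1}.$$

Let $\chi_j=\chi_{H_j,L_j}$ and $\chi_j'=\chi'_{H_j,L_j}$. Let $\omega_0=0$ and $\omega_j(\xi)=\chi(3\xi/H_j)$ for $j\ge1$. Define

$$T=\sum_{j=1}^J(\omega_j-\omega_{j-1})(\chi_j+\chi_j'-\chi_j\chi_j').$$

Then $0\le T\le1$, and $T$ is a signed sum of at most $6J$ members of $\mathcal T$ with $V(t)\le\ell^pV$. Consider

$$\Gamma_P=(2\pi)^pE_P\{\mathbf W(Y-\theta'^T\mathbf W)\varphi(\mathbf X)\}-\int T\,\tilde m\,\overline{\tilde F}\,d\xi,$$

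and let $\Gamma_{P'}$ be its version under $P'$, with the same $\theta'$ and $T$. By (A.4) and the bound on $N_P-N_{P'}$, we have $|\Gamma_P-\Gamma_{P'}|\lesssim J\sigma_*(V)$. Plancherel's identity gives

$$\Gamma_P=M(\theta-\theta')+\int(1-T)\tilde m\overline{\tilde f}\,d\xi,\qquad\Gamma_{P'}=\int(1-T)\tilde m'\overline{\tilde f'}\,d\xi,$$

where

$$M=(2\pi)^pE\{\mathrm{var}(\mathbf W\mid\mathbf X)\varphi(\mathbf X)\}+\int(1-T)\tilde m\tilde m^*d\xi.$$

The eigenvalues of $M$ are bounded away from zero. Indeed, by (a) and the Cauchy–Schwarz inequality, $E\{\mathrm{var}(\mathbf W\mid\mathbf X)I(|\mathbf X|\le C_2)\}\succeq I_q/(2K)$ for a large constant $C_2$, and $\varphi$ is bounded below on that ball. Therefore, by (b) and the Cauchy–Schwarz inequality,

$$\Delta^2\lesssim J^2\sigma_*^2(V)+\int(1-T)(1+|\xi|^2)^{-\alpha}(|\tilde f|^2+|\tilde f'|^2)\,d\xi.$$

Now

$$1-T=1-\omega_J+\sum_j(\omega_j-\omega_{j-1})(1-\chi_j)(1-\chi_j').$$

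On the support of $1-\omega_J$ we have $|\xi|\ge2\bar H/3$. On that of $\omega_j-\omega_{j-1}$ we have $|\xi|\le H_j$ and $1+|\xi|^2\gtrsim(H_j/R)^2$. Using (b) and (A.7), we conclude that

$$\Delta^2\lesssim a_0^2+R^{2\alpha}\sum_{j:\,H_j^d>V}H_j^{-2\alpha}\{\mathcal E(H_j,L_j)+\mathcal E'(H_j,L_j)\},\qquad a_0=J\sigma_*(V)+\bar H^{-s-\alpha}. \tag{A.9}$$

*Step 4: The coefficient.* Take $J=1$, $\bar H^{2s+2\alpha+d}=n^2$, and $V=\bar H^d$. The sum in (A.9) is empty, so

$$\Delta\lesssim n^{-1/2}+\ell^Cn^{-2(s+\alpha)/(2s+2\alpha+d)}.$$

This proves both claims about $\theta$. By (A.6), it also proves the claims about $\mathcal S$ when $s\ge b$, since then $d_*=d$.

*Step 5: The subspace when $s<b$.* Return to general $(\bar H,V,J)$, and define

$$a_1=V^{-2\alpha/d},\qquad a_2^2=n^{-1}\max_HH^{d/2-2\alpha},\qquad a_3^2=V^{-1}\max_HH^{d-1-2\alpha}.$$

The maxima are over $V^{1/d}\le H\le\bar H$, and are zero if this range is empty. If $r\ge C_1\sigma_*(V)$, then $r\lesssim\Delta$, and (A.8) and (A.9) give

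$$\Delta^2\lesssim a_0^2+\ell^CR^{2\alpha}\{\Delta a_1+a_2^2+(\Delta/r)a_3^2\}.$$

Considering whichever term on the right is largest, we find that

$$r\lesssim a_0+\ell^CR^{2\alpha}(a_1+a_2+a_3). \tag{A.10}$$

If $r<C_1\sigma_*(V)$, then (A.10) is immediate. It remains to choose the parameters.

Suppose first that $2(s+\alpha)\le d_*$, which is equivalent to $d\ge2(\alpha+b)$. Take

$$\bar H^{2s+2\alpha+d_*}=n^2,\qquad V=\bar H^{d_*},\qquad J=\lfloor\ell\rfloor.$$

These choices are admissible because $d_*\ge d-1$ and $2s+2\alpha+d_*\ge d$, and they give $R\lesssim1$. Put $\rho=\rho_n(d_*)=\bar H^{-s-\alpha}$. Then $V=n^2\rho^2\ge\rho^{-2}$ and $a_0\lesssim\ell^C\rho$. Since $b\le\alpha$ and $b\le1/2$,

$$a_2^2\le\max(n^{-1},\rho^2\bar H^{b-\alpha})\le\rho^2,\qquad a_3^2\le\max(V^{-1},\rho^2\bar H^{2b-1})\le\rho^2.$$

The inequality $a_1\le\rho$ is equivalent to $d(\alpha-s)\ge4\alpha(b-s)$. It follows from $d\ge2(\alpha+b)$ and the identity

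$$(\alpha+b)(\alpha-s)-2\alpha(b-s)=(\alpha-b)(\alpha+s)\ge0.$$

Thus $r\lesssim\ell^C\rho_n(d_*)$.

Suppose finally that $2(s+\alpha)>d_*$, which means that $4\alpha>d$ and $2\alpha+1>d$. Take $\bar H=n^{1/(2\alpha)}$ and $V=n^{1-\zeta}$. These are admissible for small $\zeta>0$, and

$$a_1=V^{-2\alpha/d},\qquad a_2^2\le n^{-1}V^{1/2-2\alpha/d},\qquad a_3^2\le V^{-(2\alpha+1)/d}.$$

For small $\zeta$, there is $\zeta'>0$ such that $a_1+a_2+a_3\lesssim n^{-1/2-\zeta'}$. Let $J$ be a fixed integer greater than $2/\zeta'$. Then $R^{2\alpha}=n^{1/J}\le n^{\zeta'/2}$ and $a_0\lesssim n^{-1/2}$. Now (A.10) gives $r\lesssim n^{-1/2}$. □

## REFERENCES

Aronow, P. M., and Lopatto, P. (2026), "Nearly-Minimax Variance Estimation Under Rough Random Design," arXiv:2607.13170.

Bickel, P. J., and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā*, Series A, 50, 381–393.

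Carroll, R. J., Fan, J., Gijbels, I., and Wand, M. P. (1997), "Generalized Partially Linear Single-Index Models," *Journal of the American Statistical Association*, 92, 477–489.

Chiaromonte, F., Cook, R. D., and Li, B. (2002), "Sufficient Dimension Reduction in Regressions With Categorical Predictors," *The Annals of Statistics*, 30, 475–497.

Donoho, D. L., and Liu, R. C. (1991), "Geometrizing Rates of Convergence, II," *The Annals of Statistics*, 19, 633–667.

Feng, Z., Wen, X. M., Yu, Z., and Zhu, L. (2013), "On Partial Sufficient Dimension Reduction With Applications to Partially Linear Multi-Index Models," *Journal of the American Statistical Association*, 108, 237–246.

Giné, E., Latała, R., and Zinn, J. (2000), "Exponential and Moment Inequalities for U-Statistics," in *High Dimensional Probability II*, Boston: Birkhäuser, pp. 13–38.

Gu, Y. (2026), "Optimal Use of a Black-Box Learner in Semiparametric Estimation," arXiv:2607.21541.

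Hristache, M., Juditsky, A., and Spokoiny, V. (2001), "Direct Estimation of the Index Coefficient in a Single-Index Model," *The Annals of Statistics*, 29, 595–623.

Hu, H., and Simchi-Levi, D. (2026), "Sharp Structure-Agnostic Minimax Risk for Partial Linear Models," arXiv:2609.07997.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024), "Minimax Rates for Heterogeneous Causal Effect Estimation," *The Annals of Statistics*, 52, 793–816.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–342.

Li, L., Tan, K., Wen, X. M., and Yu, Z. (2019), "Dynamic Partial Sufficient Dimension Reduction," arXiv:1909.11948.

Powell, J. L., Stock, J. H., and Stoker, T. M. (1989), "Semiparametric Estimation of Index Coefficients," *Econometrica*, 57, 1403–1430.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

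Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wang, J. L., Xue, L., Zhu, L., and Chong, Y. S. (2010), "Estimation for a Partial-Linear Single-Index Model," *The Annals of Statistics*, 38, 246–274.

Xia, Y., and Härdle, W. (2006), "Semi-Parametric Estimation of Partially Linear Single-Index Models," *Journal of Multivariate Analysis*, 97, 1162–1184.

Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *The Annals of Statistics*, 13, 768–774.

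Zhu, Y., and Zeng, P. (2006), "Fourier Methods for Estimating the Central Subspace and the Central Mean Subspace in Regression," *Journal of the American Statistical Association*, 101, 1638–1651.
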